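\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fopt}{f_{\rm opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bo}{\mathbf{0}}
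\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\blam}{\boldsymbol{\lambda}}\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{A Block Conditional Gradient Method with $\tilde O(\eps^{-1/4})$\\
Linear Oracle Cycles over Products of Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a convex function with block Lipschitz gradient on $\real^n$ over a product of $N$
strongly convex sets. Each set is given by a linear oracle and contains a known ball. We present
a deterministic method that finds a feasible $\eps$-optimal point with $\tilde O(\eps^{-1/4})$
calls to each oracle and $\tilde O(\eps^{-1/2})$ gradient evaluations. The objective need not be
strongly convex, and nothing is assumed about the position of the solution or the size of the
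gradient there. For equal blocks of bounded aspect ratio in high dimension, both counts are
optimal among deterministic methods up to one logarithmic factor. This includes their dependence
on $N$ and covers every deterministic order of the blocks.
\end{abstract}

\section{Introduction}\label{Sec:Intro}
Many large optimization problems have a feasible set that is a product of pieces, each
accessible through a routine that optimizes a linear function. When these linear oracles are the
expensive part of the computation, one would like a method that
\begin{itemize}
\item calls each oracle as few times as possible;
\item otherwise needs only gradients and vector operations;
\item has a deterministic guarantee with explicit dependence on the number of pieces.
\end{itemize}
The basic method of this kind is the conditional gradient (CG) method \cite{FW56,LP66,J13}, whose
error is $O(1/k)$ after $k$ iterations. Block versions with the same rate were obtained in
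\cite{LJJSP13} for randomly sampled blocks, and by Beck, Pauwels and Sabach \cite{BPS15} for the
cyclic block conditional gradient (CBCG) method. Later work treats more flexible activation rules
\cite{BHPW24}, other search directions \cite{BRZ23} and products of polytopes \cite{IMCWP25}. The
closing section of \cite{BPS15} raises two questions that motivate this paper. Does the faster
convergence of CG on strongly convex sets have a block counterpart? And how must the constants
of a deterministic method depend on the number of blocks?

Much is known for a \emph{single} strongly convex set. CG converges linearly if the gradient is
bounded away from zero \cite{LP66}, and at the rate $O(1/k^2)$ if the objective is strongly convex
\cite{GH15}. Lower bounds are studied in \cite{HDZRSP26,GL26}. For general smooth convex
objectives, \cite{ALLW18} obtains $O(1/k^2)$ by regularizing with the squared gauge of the set.
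The closest work to ours is the recent preprint \cite{T4}, which attains the optimal rate $1/k^4$
in the number of oracle calls by means of approximate projections. The exponent $4$ for one set
is therefore not a contribution of the present paper.

A product of two or more strongly convex bodies has flat faces, so it is not strongly convex.
A product of intervals is even a polytope. The regularizer of \cite{ALLW18} can be summed over
the blocks, which gives $O(1/k^2)$, and we know of no better general bound for products. Any
improvement has to use fewer oracle calls per block than gradients, because $k$ gradient
evaluations cannot guarantee an error below order $1/k^2$ \cite{NY83}.

In this work we introduce the Barrier Block Conditional Gradient (BBCG) method. By a
\emph{cycle} we mean one call to each of the $N$ oracles. Suppose that the objective is convex
and has block Lipschitz constants $L_i$ on the whole space. Suppose also that the $i$th set is
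strongly convex with radius $R_i$, has diameter at most $D_i$ and contains a known ball of radius
$r_i$. Put $\Gamma=\sum_i\sqrt{L_i}\,D_i(D_i+R_i)/r_i$. Given these constants, BBCG reaches
accuracy $\eps$ with
\[
\tilde O\big((\Gamma^2/\eps)^{1/4}\big)\ \text{cycles}\qquad\text{and}\qquad
\tilde O\big((\Gamma^2/\eps)^{1/2}\big)\ \text{gradient evaluations}
\]
(Theorem \ref{T:Main}). For equal blocks with bounded $R_i/r_i$ in high dimension, we prove a
lower bound on the number of oracle calls that matches up to the logarithm and holds for every
deterministic method (Theorem \ref{T:Lower}). The flat faces created by the product thus leave
the exponent $4$ intact. In conditional gradient sliding over general sets \cite{LZ16}, the
number of oracle calls is about the square of the number of gradients. Here it is about the
square root.

The idea is as follows. Near a query $\bw_i$, the oracle of block $i$ is Lipschitz with constant
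about $R_i/\norm{\bw_i}$. The dual problem is therefore smooth in a metric determined by the
sizes of the $N$ partial gradients. These sizes are unknown, differ between blocks and may
vanish. We freeze estimates of them for one stage, in which the error is halved. A logarithmic
barrier ensures that the optimal sizes exceed the estimates by only a bounded factor
\emph{on average}. Smoothness of the objective ensures that \emph{every} partial gradient is
known up to $O(\sqrt\eps)$. Together the two facts bound the squared distance to a dual solution,
in the frozen metric, by $O(\sqrt\eps)$. An accelerated method then needs about
$(\sqrt\eps/\eps)^{1/2}=\eps^{-1/4}$ cycles for the stage.

Several ingredients are borrowed. The dual view of CG is developed in \cite{Bach15}, and the use
of squared gauges is due to \cite{ALLW18}. The average bound is a familiar property of central
paths (see, e.g., \cite{VY96}). Our inner procedure combines the accelerated scheme of
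\cite{Tseng08} with the sliding idea of \cite{LZ16,LO22}; see \cite{KB24} for a separation of
oracle complexities in general bilinear saddle point problems. The lower bound uses the
classical chain construction \cite{NY83}, with links hidden in blocks that have not been queried,
as in \cite{WS16}.

Section \ref{Sec:Model} states the model and the method. Section \ref{Sec:Measure} studies a dual
optimality measure, and Section \ref{Sec:Analysis} contains the convergence analysis. The lower
bound is proved in Section \ref{Sec:Lower}. Section \ref{Sec:Further} gives two consequences, and
Section \ref{Sec:Discussion} discusses what remains open.

\medskip
\noindent\textbf{Conventions.} The norm $\norm{\cdot}$ is Euclidean, and
$\norm{\bw}_{\bM}^2=\act{\bw,\bM\bw}$ for a positive definite matrix $\bM$. A vector
$\bx\in\real^n$ has blocks $\bx_i\in\real^{n_i}$, $i=1,\ldots,N$. The matrix $\bU_i$ embeds the
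$i$th block in $\real^n$, and $\nabla_if=\bU_i^T\nabla f$. The convex conjugate of $f$ is $f^*$.
In the formal statements $O(\cdot)$ hides absolute constants only. The notation $\tilde O(\cdot)$
also hides logarithmic factors.

\section{The Optimization Model and Algorithm}\label{Sec:Model}
\subsection{Problem Formulation and Assumptions}
Our problem is
\begin{equation}\label{P}
\fopt=\min\{f(\bx):\ \bx\in X\equiv X_1\times\cdots\times X_N\},
\end{equation}
under the following two standing assumptions.

\begin{assumption}\label{A:Sets}
For each $i$, the set $X_i\subseteq\real^{n_i}$ is compact and convex, and
\begin{itemize}
\item[\rm(i)] it has diameter at most $D_i$ and contains the ball of radius $r_i>0$ centered at
the origin;
\item[\rm(ii)] it is strongly convex with radius $R_i$: if $\bu,\bv$ are unit vectors and
$\bp,\bq$ maximize $\act{\bu,\cdot}$ and $\act{\bv,\cdot}$ over $X_i$, respectively, then
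$\norm{\bp-\bq}\le R_i\norm{\bu-\bv}$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A:Function}
The function $f:\real^n\to\real$ is convex and differentiable, and there are $L_i>0$ such that
\[
\norm{\nabla_if(\bx+\bU_i\bh)-\nabla_if(\bx)}\le L_i\norm{\bh}
\qquad\text{for all }\bx\in\real^n,\ \bh\in\real^{n_i},\ i=1,\ldots,N.
\]
\end{assumption}

The model of \cite{BPS15} with indicator and linear terms corresponds to
$f(\bx)=F(\bA\bx)+\act{\bc,\bx}$. If $\nabla F$ is globally Lipschitz with constant $L_F$, one can
take $L_i=L_F\norm{\bA\bU_i}^2$.

\begin{remark}
Condition (ii) is equivalent to $X_i$ being an intersection of balls of radius $R_i$
\cite{Vial82}. Intervals, ellipsoids, and $\ell_p$ and Schatten balls with $1<p\le2$ satisfy it
for a suitable $R_i$. Such a set contains the ball of radius $\norm{\bp-\bq}^2/(8R_i)$ around the
midpoint of any two of its points $\bp,\bq$. Unless the set is a single point, two oracle calls in
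opposite directions and a translation therefore provide a ball as in (i), although possibly not
the largest one.
\end{remark}

For $\bw\in\real^{n_i}$, the oracle of block $i$ returns the maximizer $p_i(\bw)$ of
$\act{\bw,\cdot}$ over $X_i$. By (ii) it is unique for $\bw\neq\bo$, and we set $p_i(\bo)=\bo$.
The support function $\sigma_i(\bw)=\act{\bw,p_i(\bw)}$ is convex and $D_i$-Lipschitz. It has
gradient $p_i(\bw)$ at every $\bw\ne\bo$, and
\begin{equation}\label{sigma}
r_i\norm{\bw}\le\sigma_i(\bw)\le D_i\norm{\bw}.
\end{equation}
We will use the constants
\begin{equation}\label{constants}
Q_i=D_i(D_i+R_i),\qquad \Gamma_i=\frac{\sqrt{L_i}\,Q_i}{r_i},\qquad
\Gamma=\sum_{i=1}^N\Gamma_i,\qquad
\omega_i=\frac12\Big(\frac{\Gamma_i}{\Gamma}+\frac1N\Big).
\end{equation}
The weights $\omega_i$ sum to one. Since $\sqrt{Q_i}\ge D_i\ge2r_i$, we have
\begin{equation}\label{relations}
2\sqrt{L_i}\,D_i\le2\sqrt{L_iQ_i}\le\Gamma_i\le2\omega_i\Gamma,\qquad \omega_i\ge\frac1{2N}.
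\end{equation}
The norm that fits Assumption \ref{A:Function} is $|\bh|_L\equiv\sum_i\sqrt{L_i}\norm{\bh_i}$. The
short proof of the next standard fact is in Appendix \ref{Sec:App}.

\begin{lemma}[Descent lemma in the block norm]\label{L:Descent}
For all $\bx,\bh\in\real^n$,
\[
f(\bx+\bh)\le f(\bx)+\act{\nabla f(\bx),\bh}+\tfrac12|\bh|_L^2 .
\]
\end{lemma}

\subsection{The Barrier Block Conditional Gradient (BBCG) Method}
The method uses the oracles only to take conditional gradient steps from the origin. The stepsize
depends on a barrier weight $a>0$ and a floor $b\ge0$. For $s\ge0$ define
\[
\Lambda(s)=\max\big\{b,\ a+\sqrt{a^2+s^2}\big\},\qquad
\alpha(s)=\frac{s}{\Lambda(s)}\in[0,1),\qquad \tau(s)=\frac{1-\alpha(s)^2}{2}.
\]
The number $\Lambda(s)$ minimizes $s^2/(2\lambda)+\lambda/2-a\log\lambda$ over positive
$\lambda\ge b$, which explains the name of the method. For $\bw\in\real^{n_i}$ put
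\[
Y_i(\bw)=\alpha(\sigma_i(\bw))\,p_i(\bw)\in X_i,\qquad
\varphi_i(\bw)=\int_0^{\sigma_i(\bw)}\alpha(s)\,ds .
\]
Computing $Y_i(\bw)$ takes one oracle call.

\begin{lemma}\label{L:Step}
The following properties hold.
\begin{itemize}
\item[\rm(a)] $\Lambda(s)\ge\max\{s,2a,b\}$. The function $\Lambda$ is $1$-Lipschitz, and
$s\mapsto s\alpha(s)$ is $2$-Lipschitz.
\item[\rm(b)] $(\Lambda(s)-b)\,\tau(s)\le a\le\Lambda(s)\,\tau(s)$.
\item[\rm(c)] If $b>0$, then $\varphi_i$ is convex and differentiable, and $\nabla\varphi_i=Y_i$
is Lipschitz with constant $Q_i/b$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The claims about $\Lambda$ are immediate. Both $\Lambda$ and $\alpha$ are nondecreasing, so
for $s\le s'$,
\begin{equation}\label{alphaLip}
0\le\alpha(s')-\alpha(s)\le\frac{s'-s}{\Lambda(s')},\qquad
0\le s'\alpha(s')-s\alpha(s)\le\frac{s'^2-s^2}{\Lambda(s')}\le2(s'-s).
\end{equation}
(b) We have $\Lambda\tau=(\Lambda^2-s^2)/(2\Lambda)$. For fixed $s$ this expression increases with
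$\Lambda$, and it equals $a$ at $\Lambda=a+\sqrt{a^2+s^2}$. Hence $\Lambda\tau\ge a$, with equality
unless $\Lambda=b$. Both inequalities follow.

(c) The function $\varphi_i$ is a nondecreasing convex function of $\sigma_i$, so it is convex. Its
gradient is $Y_i$ by the chain rule away from the origin, and by
$0\le\varphi_i\le\sigma_i^2/(2b)$ at the origin. Let $0<\norm{\bv}\le\norm{\bu}$. By
\eqref{alphaLip}, \eqref{sigma} and Assumption \ref{A:Sets}(ii),
\begin{align*}
\norm{Y_i(\bu)-Y_i(\bv)}
&\le|\alpha(\sigma_i(\bu))-\alpha(\sigma_i(\bv))|\,\norm{p_i(\bu)}
   +\alpha(\sigma_i(\bv))\,\norm{p_i(\bu)-p_i(\bv)}\\
&\le\frac{D_i^2}{b}\norm{\bu-\bv}
   +\frac{D_iR_i}{b}\,\Big\Vert\frac{\norm{\bv}}{\norm{\bu}}\bu-\bv\Big\Vert
 \le\frac{Q_i}{b}\norm{\bu-\bv}.
\end{align*}
The last step holds because the projection onto the ball of radius $\norm{\bv}$ is nonexpansive.
For $\bv=\bo$ we have directly $\norm{Y_i(\bu)}\le D_i^2\norm{\bu}/b$.
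\end{proof}

The method proceeds in stages $j=0,1,\ldots$, with the predefined parameters
\begin{equation}\label{parameters}
\mu_j=2^{-j}\Gamma^2,\qquad \delta_j=\frac{\sqrt{\mu_j}}{2500\,\Gamma}.
\end{equation}
In stage $j$, block $i$ uses the barrier weight $a=\omega_i\mu_j$ and a floor $b=b_i^j$. We denote
the resulting functions by $\Lambda_i^j$, $\alpha_i^j$, $\tau_i^j$, $Y_i^j$ and $\varphi_i^j$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{BBCG: Barrier Block Conditional Gradient}\\
\textbf{Initialization.} Set $\bw^0=-\nabla f(\bo)$ and $b_i^0=0$, and carry out step (iii) with
$j=0$.\\
\textbf{General Step.} For $j=1,2,\ldots$,
\begin{itemize}
\item[(i)] Set $b_i^j=\min\{\lambda_i^{j-1}/12,\ \Gamma^2\}$. Let $\bM_j$ be the diagonal matrix
that multiplies block $i$ by $Q_i/b_i^j$, and let
\[
\Phi_j(\bw)=\sum_{i=1}^N\varphi_i^j(\bw_i)+\frac{\delta_j}2\norm{\bw-\bw^{j-1}}_{\bM_j}^2 .
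\]
\item[(ii)] Denoting by $\hat\bw^j$ the minimizer of $f^*(-\bw)+\Phi_j(\bw)$, find $\bw^j$ such that
\begin{equation}\label{accuracy}
\norm{\bw^j-\hat\bw^j}_{\bM_j}\le\frac{\delta_j\mu_j}{2N\Gamma}.
\end{equation}
\item[(iii)] For $i=1,\ldots,N$, set $\by_i^j=Y_i^j(\bw_i^j)$ and
$\lambda_i^j=\Lambda_i^j(\sigma_i(\bw_i^j))$.
\end{itemize}}}
\bigskip

The minimizer $\hat\bw^j$ exists and is unique because $\Phi_j$ is strongly convex. The output
$\by^j$ of every stage is feasible. One evaluation of $\nabla\Phi_j$ costs one cycle, whose $N$
calls may be made in any order or in parallel. Section \ref{SSec:Slide} implements step (ii) using
only $\nabla\Phi_j$ and $\nabla f$, so the conjugate is never evaluated.

\section{The Optimality Measure}\label{Sec:Measure}
We measure progress in the dual, treating the size estimates $\lambda_i$ as additional
variables. For $\bw\in\real^n$ and $\blam\in\real^N_+$ let
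\begin{equation}\label{defG}
G(\bw,\blam)=\fopt+f^*(-\bw)+\sum_{i=1}^N\ \max_{\alpha\in[0,1]}
\Big\{\alpha\,\sigma_i(\bw_i)+\lambda_i\frac{1-\alpha^2}{2}\Big\}.
\end{equation}
This function is jointly convex and may take the value $+\infty$. The first lemma gives its affine
minorants.

\begin{lemma}\label{L:Minorant}
Let $\bx\in\real^n$. For each $i$ let $\alpha_i\in[0,1]$, $\by_i\in\alpha_iX_i$ and
$\tau_i=(1-\alpha_i^2)/2$. Then, for all $(\bw,\blam)$,
\[
G(\bw,\blam)\ge\fopt-f(\bx)+\act{\bw,\by-\bx}+\act{\blam,\btau}.
\]
Equality holds if $\bw=-\nabla f(\bx)$ and, for each $i$, $\lambda_i>0$,
$\alpha_i=\sigma_i(\bw_i)/\lambda_i$ and $\by_i=\alpha_ip_i(\bw_i)$.
\end{lemma}
\begin{proof}
In \eqref{defG}, use $f^*(-\bw)\ge-\act{\bw,\bx}-f(\bx)$, take $\alpha=\alpha_i$ in the $i$th
maximum, and use $\alpha_i\sigma_i(\bw_i)\ge\act{\bw_i,\by_i}$. Under the stated conditions each of
these three steps is an equality.
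\end{proof}

Fix an optimal solution $\bx^\ast$ of \eqref{P}, and put $\bw^\ast=-\nabla f(\bx^\ast)$ and
$\lambda_i^\ast=\sigma_i(\bw_i^\ast)$. The next lemma shows that $G$ controls the error in every
block of $\bw$.

\begin{lemma}\label{L:Uniform}
We have $G(\bw^\ast,\blam^\ast)=0$. Moreover, for all $(\bw,\blam)$ and every $i$,
\[
\norm{\bw_i-\bw_i^\ast}^2\le2L_i\,G(\bw,\blam).
\]
In particular, $G\ge0$.
\end{lemma}
\begin{proof}
Optimality of $\bx^\ast$ gives $\sigma_i(\bw_i^\ast)=\act{\bw_i^\ast,\bx_i^\ast}$. At
$(\bw^\ast,\blam^\ast)$ each maximum in \eqref{defG} is attained at $\alpha=1$, and
$f^*(-\bw^\ast)=-\act{\bw^\ast,\bx^\ast}-\fopt$. This proves the first claim. For the second, apply
Lemma \ref{L:Minorant} with $\by=\bx^\ast$, all stepsizes equal to $1$, and
$\bx=\bx^\ast+\bU_i\bh$. By Lemma \ref{L:Descent},
\[
G(\bw,\blam)\ge f(\bx^\ast)-f(\bx^\ast+\bU_i\bh)-\act{\bw_i,\bh}
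\ge\act{\bw_i^\ast-\bw_i,\bh}-\frac{L_i}2\norm{\bh}^2 .
\]
It remains to take $\bh=(\bw_i^\ast-\bw_i)/L_i$.
\end{proof}

\section{Convergence Analysis of the BBCG Method}\label{Sec:Analysis}
Section \ref{SSec:Stage} shows that each stage halves the error bound, however step (ii) is
carried out. Section \ref{SSec:Slide} gives a procedure for that step, and Section
\ref{SSec:Count} counts the calls.

\subsection{Analysis of the Stages}\label{SSec:Stage}
The analysis follows the exact minimizers. Put $\hat\bw^0=\bw^0$ and, for $j\ge0$,
\[
\hat\by_i^j=Y_i^j(\hat\bw_i^j),\qquad
\hat\lambda_i^j=\Lambda_i^j(\sigma_i(\hat\bw_i^j)),\qquad
\hat\tau_i^j=\tau_i^j(\sigma_i(\hat\bw_i^j)).
\]
Let $\hat\bx^0=\bo$ and, for $j\ge1$,
\begin{equation}\label{xhat}
\hat\bx^j=\nabla\Phi_j(\hat\bw^j)=\hat\by^j+\delta_j\bM_j(\hat\bw^j-\bw^{j-1}).
\end{equation}
For $j\ge1$ the optimality condition for $\hat\bw^j$ reads
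$\hat\bx^j\in\partial f^*(-\hat\bw^j)$. Thus $\hat\bw^j=-\nabla f(\hat\bx^j)$ for all $j\ge0$, and
the equality case of Lemma \ref{L:Minorant} gives
\begin{equation}\label{equality}
G(\hat\bw^j,\hat\blam^j)=\fopt-f(\hat\bx^j)+\act{\hat\bw^j,\hat\by^j-\hat\bx^j}
+\act{\hat\blam^j,\hat\btau^j}.
\end{equation}
By \eqref{equality} and Lemma \ref{L:Descent}, the duality gap of stage $j$ satisfies
\begin{equation}\label{gap}
\Delta_j\equiv\big(f(\hat\by^j)-\fopt\big)+G(\hat\bw^j,\hat\blam^j)
\le\act{\hat\blam^j,\hat\btau^j}+\tfrac12|\hat\by^j-\hat\bx^j|_L^2 .
\end{equation}
Both terms in the definition of $\Delta_j$ are nonnegative.

We record three consequences of the choice of parameters. Lemma \ref{L:Step}(a) gives
$\lambda_i^{j-1}\ge2\omega_i\mu_{j-1}=4\omega_i\mu_j$, so
\begin{equation}\label{floor}
\omega_i\mu_j/3\le b_i^j\le\Gamma^2\qquad(j\ge1).
\end{equation}
By \eqref{accuracy}, \eqref{floor} and \eqref{relations},
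\begin{equation}\label{blockacc}
D_i\norm{\bw_i^j-\hat\bw_i^j}\le\sqrt{Q_i}\,\norm{\bw_i^j-\hat\bw_i^j}
\le\delta_j\omega_i\mu_j\qquad(j\ge0).
\end{equation}
Hence $|\lambda_i^j-\hat\lambda_i^j|\le\omega_i\mu_j$. Since both numbers are at least
$2\omega_i\mu_j$,
\begin{equation}\label{ratio}
2/3\le\lambda_i^j/\hat\lambda_i^j\le3/2\qquad(j\ge0).
\end{equation}

The following lemma is the central estimate of the paper. It says that every good dual point is
close to $\bw^{j-1}$ in the metric of the next stage.

\begin{lemma}[Localization]\label{L:Local}
Let $j\ge1$ and suppose that $\Delta_{j-1}\le8\mu_{j-1}$. Let $(\bu,\bnu)$ satisfy
$G(\bu,\bnu)\le8\mu_j$ and $\sigma_i(\bu_i)\le\nu_i$ for all $i$. Then
\[
|\bM_j(\bu-\bw^{j-1})|_L\le500\,\Gamma\qquad\text{and}\qquad
\norm{\bu-\bw^{j-1}}_{\bM_j}^2\le5000\,\Gamma\sqrt{\mu_j}.
\]
\end{lemma}
\begin{proof}
We omit the index $j$ and mark the quantities of stage $j-1$ with a prime. By hypothesis,
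$f(\hat\by')-\fopt$ and $G(\hat\bw',\hat\blam')$ are both at most $16\mu$. Two applications of
Lemma \ref{L:Uniform} give the uniform bound
\begin{equation}\label{uniform}
\norm{\bu_i-\hat\bw_i'}\le\sqrt{16L_i\mu}+\sqrt{32L_i\mu}\le10\sqrt{L_i\mu}.
\end{equation}
Next, Lemma \ref{L:Minorant} with $\bx=\by=\hat\by'$ gives
$\act{\bnu,\hat\btau'}\le G(\bu,\bnu)+f(\hat\by')-\fopt\le24\mu$. By Lemma \ref{L:Step}(b),
$\hat\tau_i'\ge2\omega_i\mu/\hat\lambda_i'$. We obtain the average bound
\begin{equation}\label{average}
\sum_{i=1}^N\omega_i\frac{\nu_i}{\hat\lambda_i'}\le12 .
\end{equation}
We claim that, for every $i$,
\begin{equation}\label{perblock}
\sqrt{L_i}\,\frac{Q_i}{b_i}\norm{\bu_i-\hat\bw_i'}
\le18\,\Gamma_i\Big(\frac{\nu_i}{\hat\lambda_i'}+1\Big).
\end{equation}
If $b_i=\lambda_i'/12$, then $1/b_i\le18/\hat\lambda_i'$ by \eqref{ratio}, and
$\norm{\bu_i-\hat\bw_i'}\le(\nu_i+\hat\lambda_i')/r_i$ by \eqref{sigma}. This gives
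\eqref{perblock}. If $b_i=\Gamma^2$, then by \eqref{uniform}, \eqref{relations} and
$\mu\le\Gamma^2$, the left-hand side of \eqref{perblock} is at most
$10L_iQ_i/\Gamma\le3\Gamma_i$. The claim is proved.

Summing \eqref{perblock}, and using $\Gamma_i\le2\omega_i\Gamma$ and \eqref{average}, we get
$|\bM(\bu-\hat\bw')|_L\le450\,\Gamma$. Together with \eqref{uniform}, this yields
\[
\norm{\bu-\hat\bw'}_{\bM}^2\le10\sqrt\mu\,|\bM(\bu-\hat\bw')|_L\le4500\,\Gamma\sqrt\mu .
\]
It remains to replace $\hat\bw'$ by $\bw'$. By \eqref{blockacc} and \eqref{floor}, we have
$\norm{\bw_i'-\hat\bw_i'}\le2\omega_i\mu/\sqrt{Q_i}$ and $Q_i/b_i\le3Q_i/(\omega_i\mu)$. Therefore
\[
|\bM(\bw'-\hat\bw')|_L\le6\sum_{i=1}^N\sqrt{L_iQ_i}\le3\Gamma,\qquad
\norm{\bw'-\hat\bw'}_{\bM}^2\le12\mu\le12\,\Gamma\sqrt\mu .
\]
Both assertions follow from the triangle inequality, since $(\sqrt{4500}+\sqrt{12})^2<5000$.
\end{proof}

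We now show that the hypothesis of Lemma \ref{L:Local} passes from each stage to the next.

\begin{lemma}\label{L:Stage}
We have $\Delta_0\le8\mu_0$. If $j\ge1$ and \eqref{accuracy} holds in all stages before $j$, then
$\Delta_j\le8\mu_j$ and
\begin{gather}
G(\hat\bw^j,\hat\blam^j)+\act{\hat\blam^j,\hat\btau^j}
+\frac{\delta_j}2\norm{\hat\bw^j-\bw^{j-1}}_{\bM_j}^2\le7\mu_j,\label{seven}\\
|\hat\bx^j-\hat\by^j|_L\le\sqrt{\mu_j}/5.\label{mismatch}
\end{gather}
\end{lemma}
\begin{proof}
In stage $0$ the floors vanish, so $\act{\hat\blam^0,\hat\btau^0}=\mu_0$ by Lemma
\ref{L:Step}(b). Also $|\hat\by^0|_L\le\Gamma/2$ by \eqref{relations}. Hence \eqref{gap} gives
$\Delta_0\le8\mu_0$.

Let $j\ge1$ and assume inductively that $\Delta_{j-1}\le8\mu_{j-1}$. With the notation of the
previous proof, consider
\[
(\bu,\bnu)=\tfrac14(\hat\bw',\hat\blam')+\tfrac34(\bw^\ast,\blam^\ast).
\]
By convexity, $G(\bu,\bnu)\le4\mu$ and $\sigma_i(\bu_i)\le\nu_i$. Lemma \ref{L:Local} and
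\eqref{parameters} then give $\frac\delta2\norm{\bu-\bw'}_{\bM}^2\le\mu$. Apply Lemma
\ref{L:Minorant} to $(\bu,\bnu)$ with the points $\hat\bx,\hat\by$, and subtract \eqref{equality}.
In view of \eqref{xhat},
\begin{align}
G(\bu,\bnu)-G(\hat\bw,\hat\blam)
&\ge\delta\act{\hat\bw-\bu,\bM(\hat\bw-\bw')}+\act{\bnu-\hat\blam,\hat\btau}\nonumber\\
&\ge\frac\delta2\norm{\hat\bw-\bw'}_{\bM}^2-\frac\delta2\norm{\bu-\bw'}_{\bM}^2
   +\act{\bnu-\hat\blam,\hat\btau}.\label{compare}
\end{align}
By \eqref{ratio}, $\nu_i\ge\hat\lambda_i'/4\ge\lambda_i'/6\ge2b_i$. Hence, by Lemma
\ref{L:Step}(b),
\[
(\nu_i-\hat\lambda_i)\hat\tau_i\ge\hat\lambda_i\hat\tau_i-2(\hat\lambda_i-b_i)\hat\tau_i
\ge\hat\lambda_i\hat\tau_i-2\omega_i\mu .
\]
Substituting these bounds in \eqref{compare} shows that the left-hand side of \eqref{seven} is at
most $4\mu+\mu+2\mu$, as required.

In particular $G(\hat\bw,\hat\blam)\le8\mu$, and $\sigma_i(\hat\bw_i)\le\hat\lambda_i$ by Lemma
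\ref{L:Step}(a). So Lemma \ref{L:Local} also applies to $(\hat\bw,\hat\blam)$, and \eqref{xhat}
gives $|\hat\bx-\hat\by|_L\le500\,\Gamma\delta=\sqrt\mu/5$. Finally, \eqref{gap} gives
$\Delta_j\le7\mu+\mu/50\le8\mu$.
\end{proof}

\begin{theorem}[Error after a stage]\label{T:Stage}
The points generated by BBCG are feasible and satisfy
\[
f(\by^j)-\fopt\le8\cdot2^{-j}\,\Gamma^2\qquad\text{for all }j\ge0.
\]
\end{theorem}
\begin{proof}
For $j=0$ we have $\by^0=\hat\by^0$, and the claim follows from $\Delta_0\le8\mu_0$. Let $j\ge1$
and omit the index. Lemma \ref{L:Descent} at $\hat\bx$, identity \eqref{equality} and $G\ge0$ give
\begin{equation}\label{recover}
f(\by)-\fopt\le\act{\hat\blam,\hat\btau}+\act{\hat\bw,\hat\by-\by}+\tfrac12|\by-\hat\bx|_L^2 .
\end{equation}
The first term is at most $7\mu$ by \eqref{seven}. For the second, put $s_i=\sigma_i(\bw_i)$ and
$\hat s_i=\sigma_i(\hat\bw_i)$. Lemma \ref{L:Step}(a) and \eqref{blockacc} give
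\[
\act{\hat\bw_i,\hat\by_i-\by_i}
=\hat s_i\alpha_i(\hat s_i)-s_i\alpha_i(s_i)+\act{\bw_i-\hat\bw_i,\by_i}
\le3D_i\norm{\bw_i-\hat\bw_i}\le3\delta\omega_i\mu .
\]
For the third, Lemma \ref{L:Step}(c), \eqref{floor} and \eqref{blockacc} give
\[
|\by-\hat\by|_L\le\sum_{i=1}^N\sqrt{L_i}\,\frac{Q_i}{b_i}\norm{\bw_i-\hat\bw_i}
\le3\delta\sum_{i=1}^N\sqrt{L_iQ_i}\le2\delta\Gamma .
\]
With \eqref{mismatch}, this implies $|\by-\hat\bx|_L\le\sqrt\mu/4$. The right-hand side of
\eqref{recover} is thus at most $(7+3\delta+1/32)\mu\le8\mu$.
\end{proof}

\subsection{The Sliding Procedure}\label{SSec:Slide}
Fix a stage $j\ge1$ and omit its index. The pair $(\hat\bx,\hat\bw)$ solves
\[
\hat\bw=-\nabla f(\hat\bx),\qquad\hat\bx=\nabla\Phi(\hat\bw).
\]
By Lemma \ref{L:Step}(c), $\Phi$ is $\delta$-strongly convex and $2$-smooth with respect to
$\norm{\cdot}_{\bM}$. (A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.) By the
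Cauchy--Schwarz inequality, \eqref{floor} and \eqref{relations},
\[
|\bh|_L^2\le\Big(\sum_{i=1}^N\frac{L_iQ_i}{b_i}\Big)\norm{\bh}_{\bM^{-1}}^2
\le\frac3{4\mu}\Big(\sum_{i=1}^N\frac{\Gamma_i^2}{\omega_i}\Big)\norm{\bh}_{\bM^{-1}}^2
\le\kappa\norm{\bh}_{\bM^{-1}}^2,\qquad\kappa\equiv\frac{2\Gamma^2}{\mu}.
\]
By Lemma \ref{L:Descent} and convexity, $f$ is therefore $\kappa$-smooth with respect to
$\norm{\cdot}_{\bM^{-1}}$.

The following procedure runs two coupled accelerated schemes, a slow one for $\Phi$ and a fast one
for $f$. It uses the numbers $c_t=2t-1$ and $\gamma_t=c_t/t^2$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{SLIDE}$(\bx^0,\bu^0)$\\
\textbf{Initialization.} $J=\lceil\sqrt{32/\delta}\,\rceil$, $m=\lceil\sqrt{\kappa\delta}\,\rceil$,
$\bar\bx^0=\bx^0$ and $\bar\bu^0=\bu^0$.\\
\textbf{General Step.} For $s=1,\ldots,J$, with $I_s=\{(s-1)m+1,\ldots,sm\}$,
\begin{itemize}
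\item[(i)] Compute $\bz^s=\nabla\Phi\big((1-\gamma_s)\bar\bu^{s-1}+\gamma_s\bu^{s-1}\big)$.
\item[(ii)] For $t\in I_s$ in increasing order, compute
$\bd^t=\nabla f\big((1-\gamma_t)\bar\bx^{t-1}+\gamma_t\bx^{t-1}\big)$, solve
\begin{equation}\label{coupled}
\bx^t=\bx^{t-1}-\frac{c_t}{4\kappa}\bM(\bd^t+\bv^t),\qquad
\bv^t=\bu^{s-1}+\frac{c_s}{8}\bM^{-1}(\bx^t-\bz^s),
\end{equation}
and set $\bar\bx^t=(1-\gamma_t)\bar\bx^{t-1}+\gamma_t\bx^t$.
\item[(iii)] Set $\bu^s=\sum_{t\in I_s}\frac{c_t}{m^2c_s}\bv^t$ and
$\bar\bu^s=(1-\gamma_s)\bar\bu^{s-1}+\gamma_s\bu^s$.
\end{itemize}
\textbf{Output.} $\bx^+=J^{-2}\sum_{s=1}^Jc_s\bz^s$ and $\bu^+=\bar\bu^J$.}}
\bigskip

Substituting the second equation of \eqref{coupled} in the first leaves a scalar multiple of
$\bx^t$, so the system is solved in $O(n)$ operations. The weights in step (iii) sum to one, because
$\sum_{t\le T}c_t=T^2$. We first recall the basic inequality of accelerated methods (cf.\
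\cite{Tseng08}).

\begin{lemma}\label{L:Accel}
Let $\phi$ be convex with a $\beta$-Lipschitz gradient, and let its minimum value be $0$, attained
at $\hat\bq$. Given arbitrary points $\bq^0,\ldots,\bq^T$, put $\bar\bq^0=\bq^0$ and
\[
\bar\bq^t=(1-\gamma_t)\bar\bq^{t-1}+\gamma_t\bq^t,\qquad
\be^t=\nabla\phi\big((1-\gamma_t)\bar\bq^{t-1}+\gamma_t\bq^{t-1}\big).
\]
Then
\[
T^2\phi(\bar\bq^T)+\frac1{2\beta}\sum_{t=1}^Tc_t\norm{\be^t}^2
\le\sum_{t=1}^Tc_t\act{\be^t,\bq^t-\hat\bq}+2\beta\sum_{t=1}^T\norm{\bq^t-\bq^{t-1}}^2 .
\]
\end{lemma}
\begin{proof}
Let $\ell_t$ be the linearization of $\phi$ at the point where $\be^t$ is computed. That point
differs from $\bar\bq^t$ by $\gamma_t(\bq^t-\bq^{t-1})$. Since $t^2(1-\gamma_t)=(t-1)^2$ and
$t\gamma_t\le2$, smoothness gives
\[
t^2\phi(\bar\bq^t)\le(t-1)^2\ell_t(\bar\bq^{t-1})+c_t\ell_t(\bq^t)+2\beta\norm{\bq^t-\bq^{t-1}}^2 .
\]
We have $\ell_t(\bar\bq^{t-1})\le\phi(\bar\bq^{t-1})$ and
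$\ell_t(\bq^t)=\ell_t(\hat\bq)+\act{\be^t,\bq^t-\hat\bq}$. The standard inequality
$\phi(\hat\bq)\ge\ell_t(\hat\bq)+\norm{\be^t-\nabla\phi(\hat\bq)}^2/(2\beta)$ for smooth convex
functions gives $\ell_t(\hat\bq)\le-\norm{\be^t}^2/(2\beta)$. Summing over $t$ completes the proof.
\end{proof}

\begin{lemma}\label{L:Slide}
Let $V(\bx,\bu)=\frac12\norm{\bx-\hat\bx}_{\bM^{-1}}^2+\delta\norm{\bu-\hat\bw}_{\bM}^2$. The output
of SLIDE satisfies
\[
V(\bx^+,\bu^+)\le\tfrac14V(\bx^0,\bu^0).
\]
\end{lemma}
\begin{proof}
The change of variables $\bx\mapsto\bM^{-1/2}\bx$, $\bu\mapsto\bM^{1/2}\bu$ reduces the claim to the
case $\bM=\bI$. The first equation of \eqref{coupled} gives
\[
c_t\act{\bd^t+\bv^t,\bx^t-\hat\bx}
=2\kappa\big(\norm{\bx^{t-1}-\hat\bx}^2-\norm{\bx^t-\hat\bx}^2-\norm{\bx^t-\bx^{t-1}}^2\big).
\]
Lemma \ref{L:Accel}, applied to $\phi=f-f(\hat\bx)+\act{\hat\bw,\cdot-\hat\bx}$ with $\beta=\kappa$,
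gives
\[
0\le\sum_{t=1}^{mJ}c_t\act{\bd^t+\hat\bw,\bx^t-\hat\bx}
+2\kappa\sum_{t=1}^{mJ}\norm{\bx^t-\bx^{t-1}}^2 .
\]
Combining the two relations, we obtain
\begin{equation}\label{fast}
\sum_{t=1}^{mJ}c_t\act{\bv^t-\hat\bw,\bx^t-\hat\bx}\le2\kappa\norm{\bx^0-\hat\bx}^2 .
\end{equation}
For $t\in I_s$, the second equation of \eqref{coupled} gives
\[
c_s\act{\bz^s-\bx^t,\bv^t-\hat\bw}
=4\big(\norm{\bu^{s-1}-\hat\bw}^2-\norm{\bv^t-\hat\bw}^2-\norm{\bv^t-\bu^{s-1}}^2\big).
\]
Average this identity over $I_s$ with the weights of step (iii). By Jensen's inequality,
\begin{multline}\label{slow}
c_s\act{\bz^s-\hat\bx,\bu^s-\hat\bw}+4\norm{\bu^s-\bu^{s-1}}^2\\
\le4\big(\norm{\bu^{s-1}-\hat\bw}^2-\norm{\bu^s-\hat\bw}^2\big)
+\frac1{m^2}\sum_{t\in I_s}c_t\act{\bv^t-\hat\bw,\bx^t-\hat\bx}.
\end{multline}
Now apply Lemma \ref{L:Accel} to $\phi=\Phi-\Phi(\hat\bw)-\act{\hat\bx,\cdot-\hat\bw}$ with
$\beta=2$ and the points $\bu^s$. By strong convexity and Jensen's inequality, the left-hand side
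of that lemma is at least $\frac12J^2V(\bx^+,\bu^+)$. Its right-hand side is the sum over $s$ of the
left-hand sides of \eqref{slow}. Using \eqref{fast} and $m^2\ge\kappa\delta$, we conclude that
\[
\frac{J^2}2V(\bx^+,\bu^+)\le4\norm{\bu^0-\hat\bw}^2+\frac{2\kappa}{m^2}\norm{\bx^0-\hat\bx}^2
\le\frac4\delta V(\bx^0,\bu^0).
\]
The claim follows from $J^2\ge32/\delta$.
\end{proof}

\subsection{Complexity of BBCG}\label{SSec:Count}
We implement step (ii) of stage $j$ as follows. Start from the pair
$(\nabla\Phi_j(\bw^{j-1}),\bw^{j-1})$ and run SLIDE
\[
P_j=\lceil\log_2(N/\delta_j^3)\rceil
\]
times, each run starting from the output of the previous one. Let $\bw^j$ be the second component
of the last output.

\begin{theorem}[Oracle and gradient complexity of BBCG]\label{T:Main}
Suppose that Assumptions \ref{A:Sets} and \ref{A:Function} hold, let $\Gamma$ be given by
\eqref{constants}, and let $0<\eps\le\Gamma^2$. Then BBCG, implemented as above, produces
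$\by\in X$ with $f(\by)-\fopt\le\eps$ after
\[
O\Big(\Big(\frac{\Gamma^2}{\eps}\Big)^{1/4}\log\frac{2N\Gamma^2}{\eps}\Big)\ \text{cycles}
\quad\text{and}\quad
O\Big(\Big(\frac{\Gamma^2}{\eps}\Big)^{1/2}\log\frac{2N\Gamma^2}{\eps}\Big)\
\text{evaluations of }\nabla f .
\]
It stores $O(1)$ vectors in $\real^n$ and performs $O(n)$ further operations per evaluation of
$\nabla f$.
\end{theorem}
\begin{proof}
We verify \eqref{accuracy} by induction on $j$. If it holds in the earlier stages, then
\eqref{seven} gives $\norm{\bw^{j-1}-\hat\bw^j}_{\bM_j}^2\le14\mu_j/\delta_j$. Since $\Phi_j$ is
$2$-smooth, the starting pair satisfies
\[
V\le(2+\delta_j)\norm{\bw^{j-1}-\hat\bw^j}_{\bM_j}^2\le42\mu_j/\delta_j .
\]
By Lemma \ref{L:Slide}, the $P_j$ runs multiply $V$ by at most $\delta_j^6/N^2$. Hence, by
\eqref{parameters},
\[
\norm{\bw^j-\hat\bw^j}_{\bM_j}^2\le\frac{42\,\delta_j^4\mu_j}{N^2}
=\frac{42}{2500^2}\Big(\frac{\delta_j\mu_j}{N\Gamma}\Big)^2,
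\]
which implies \eqref{accuracy}. By Theorem \ref{T:Stage}, it suffices to stop after stage
$\lceil\log_2(8\Gamma^2/\eps)\rceil$.

In stage $j\ge1$ we have $\delta_j=2^{-j/2}/2500$ and $\kappa=2^{j+1}$. Thus $J$ and $m$ are
$O(2^{j/4})$, and $P_j=O(j+\log N)$. The stage uses $P_jJ+2$ cycles and $P_jJm$ gradients, while
stage $0$ uses one of each. Summing over the stages gives the two bounds. All averages can be
accumulated as they arise, which proves the last statement.
\end{proof}

The method does not need $\eps$ as an input. After $k$ cycles, the output of its last completed
stage has error $O(\Gamma^2\log^4(2Nk)/k^4)$.

\section{A Lower Bound for Deterministic Block Orders}\label{Sec:Lower}
Call a family $X_1,\ldots,X_N\subseteq\real^d$ \emph{admissible} if it satisfies Assumption
\ref{A:Sets} with $r_i=1/3$, $D_i=3$ and $R_i=9$. When all $L_i$ equal $1$, this gives
$\Gamma=108N$. We consider deterministic methods that know $f$ completely and learn about the sets
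only through calls $(i,\bw)\mapsto p_i(\bw)$. Both the block and the query may depend on all earlier
answers. The output need not be a convex combination of the answers, but it must be feasible for
every admissible family.

\begin{theorem}[Lower bound]\label{T:Lower}
Let $N,k\ge1$ and $d\ge k(N+3)+2$. There is a vector $\bc\in\real^d$ such that the following holds
for $f(\bx)=\frac12\norm{\sum_i\bx_i-\bc}^2$. For every deterministic method that makes at most
$Nk$ oracle calls in total, there is an admissible family on which its output $\by$ satisfies
\[
f(\by)-\fopt\ge\frac{N^2}{2^{14}(2k+1)^4}.
\]
\end{theorem}
\begin{proof}
Let $T=2k$ and $S=T+1$. We build two admissible families that give the same answers. The sum of
the sets contains $\bc$ in one family and stays away from $\bc$ in the other.

\emph{The sets.} Let $\be,\bu_0,\ldots,\bu_T$ be orthonormal, let $\bu_S=\bo$, and define the links
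$\ba_l=(\bu_{l-1}-\bu_l)/2$ for $l=1,\ldots,S$. Let $K$ be the convex cone
$\{\bw:\norm{\bw}\le\sqrt2\act{\be,\bw}\}$, and let $\Pi$ be the projection onto $K$. Given
$E_i\subseteq\{1,\ldots,S\}$, put
\begin{equation}\label{hard}
\sigma_i(\bw)=\Big(\act{\be,\bw}^2+\sum_{l\in E_i}\act{\ba_l,\bw}^2+\dist(\bw,K)^2\Big)^{1/2}.
\end{equation}
This function is convex and positively homogeneous, so it is the support function of a compact
convex set $X_i$.

We check admissibility. The first two terms in \eqref{hard} form a quadratic form bounded by
$\norm{\bw}^2$. Hence $\sigma_i(\bw)\le\sqrt2\norm{\bw}$, and the diameter is at most $3$. Next,
$\norm{\Pi\bw}\le\sqrt2\,(|\act{\be,\bw}|+\dist(\bw,K))$, so
\[
\norm{\bw}^2=\norm{\Pi\bw}^2+\dist(\bw,K)^2\le5\,\sigma_i(\bw)^2 .
\]
Thus $X_i$ contains the ball of radius $1/\sqrt5>1/3$. The gradient $\sigma_ip_i$ of $\sigma_i^2/2$
is the sum of a linear map of norm at most $1$ and the nonexpansive map $\bw\mapsto\bw-\Pi\bw$. So
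for unit vectors $\bv,\bw$,
\[
\sigma_i(\bv)\norm{p_i(\bv)-p_i(\bw)}
\le2\norm{\bv-\bw}+|\sigma_i(\bv)-\sigma_i(\bw)|\,\norm{p_i(\bw)}\le4\norm{\bv-\bw}.
\]
This gives Assumption \ref{A:Sets}(ii) with radius $4\sqrt5<9$.

\emph{The objective.} Fix $\be$ and $\bu_0$ in advance, and set
\[
\zeta=\frac1{16S^{3/2}},\qquad\theta=1-4S\zeta^2=1-\frac1{64S^2},\qquad
\bc=N\Big(\theta\be+\frac\zeta2\bu_0\Big).
\]

\emph{The answers.} Divide the calls into $T$ rounds of $h=\lceil N/2\rceil$ calls, adding dummy
calls if necessary. At the start of round $l$, the vectors $\bu_0,\ldots,\bu_{l-1}$ have been
chosen and the links $1,\ldots,l-1$ have been assigned to blocks. Answer the first $h-1$ calls of
the round according to \eqref{hard} with these links. When the last query of the round is posed,
choose a unit vector $\bu_l$ orthogonal to $\be,\bu_0,\ldots,\bu_{l-1}$ and to all queries so far,
including this one. This is possible because $d\ge Th+T+2$. Put $l$ in $E_i$ exactly when block
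$i$ did not occur in the first $h-1$ calls of the round, and answer the last call using the links
up to $l$. The number $N_l$ of blocks that receive link $l$ is at least $N-h+1\ge N/2$.

A query of round $l$ is orthogonal to $\bu_l,\ldots,\bu_T$, and hence to $\ba_{l+1},\ldots,\ba_S$.
These links affect neither the value nor the gradient of \eqref{hard} at that query. Link $l$ is
absent from the blocks answered earlier in round $l$. So all answers are correct for the final
sets, however link $S$ is assigned. Let $X^+$ be the family in which every block has link $S$
(so that $N_S=N$), and let $X^-$ be the family in which none has it. The method returns the same
point $\by$ on both.

\emph{The optimal value on $X^+$.} Put
$\bx_i=\theta\be+\sum_{l\in E_i}(N\zeta/N_l)\ba_l$. The squares of the coefficients sum to at most
$\theta^2+4S\zeta^2\le1$. By the Cauchy--Schwarz inequality, $\act{\bw,\bx_i}\le\sigma_i(\bw)$ for
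all $\bw$, that is, $\bx_i\in X_i^+$. Since $\sum_{l=1}^S\ba_l=\bu_0/2$, we have
$\sum_i\bx_i=\bc$. Hence $\fopt=0$ on $X^+$.

\emph{The value of the output.} Let $\bw=\be+S^{-1/2}\sum_{l=0}^T\bu_l$. This vector has norm
$\sqrt2$, belongs to $K$ and is orthogonal to $\ba_1,\ldots,\ba_T$. In the family $X^-$ we therefore
have $\sigma_i(\bw)=1$ for all $i$. Since $\by$ is feasible for $X^-$,
\[
\sqrt2\,\Big\Vert\bc-\sum_{i=1}^N\by_i\Big\Vert\ge\act{\bw,\bc}-N
=N\Big(\frac{\zeta}{2\sqrt S}-\frac1{64S^2}\Big)=\frac{N}{64S^2}.
\]
Thus $f(\by)\ge N^2/(2^{14}S^4)$, which proves the theorem with the family $X^+$.
\end{proof}

By scaling, Theorems \ref{T:Main} and \ref{T:Lower} apply to $N$ blocks with $L_i=L$, $R_i=R$,
$D_i=R/3$ and $r_i=R/27$. In high dimension and for small $\eps$, they show that the deterministic
complexity of this class is
\[
N^{3/2}\,(LR^2/\eps)^{1/4}
\]
block oracle calls, up to a logarithmic factor. The cyclic order attains this bound, so choosing
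the blocks adaptively can save at most the logarithm.

\begin{remark}[Gradient evaluations]
The second bound of Theorem \ref{T:Main} is also optimal up to the logarithm. By \cite{NY83}, for
every deterministic first-order method with $T$ evaluations, in sufficiently high dimension, there
is a convex $F$ with $1$-Lipschitz gradient and a minimizer of norm at most $N$ on which the error
is $\Omega(N^2/T^2)$. Take $f(\bx)=F(\sum_i\bx_i)$ over $N$ unit balls, for which $\Gamma=6N$.
\end{remark}

\begin{remark}[Nonvanishing gradient]
Append to the instance of Theorem \ref{T:Lower} one more block, a unit ball, that enters the
objective through a linear term of norm one. The gradient then has norm at least one everywhere,
and the lower bound is unchanged. The condition that gives linear convergence over one strongly
convex set \cite{LP66} therefore gives no dimension-free linear rate over a product, even of two
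sets.
\end{remark}

\section{Further Discussions}\label{Sec:Further}
\subsection{Intersections of Strongly Convex Sets}
Since Theorem \ref{T:Main} requires no growth condition, it applies to feasibility problems
without any regularity of the intersection, which may be a single point.

\begin{corollary}
Let $C_1,\ldots,C_N\subseteq\real^d$ have a common point, and let each $C_i$ be a known translate of
a set satisfying Assumption \ref{A:Sets}. Put $\Gamma=\sum_iQ_i/r_i$ and let $0<\eta\le\Gamma$. Then
$O(\sqrt{\Gamma/\eta}\,\log(2N\Gamma/\eta))$ calls to the linear oracle of each set suffice to find
a point $\bz$ with $\sum_i\dist(\bz,C_i)^2\le\eta^2$.
\end{corollary}
\begin{proof}
Minimize $f(\bx)=\frac12\sum_i\norm{\bx_i-\frac1N\sum_l\bx_l}^2$ over $C_1\times\cdots\times C_N$.
Here $\fopt=0$ and we may take $L_i=1$. After translating the blocks, apply Theorem \ref{T:Main}
with $\eps=\eta^2/2$. Let $\bz$ be the average of the blocks of the resulting point.
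\end{proof}

\subsection{Implications for Quadratic Problems in Machine Learning}
Let $f(\bx)=\frac12\norm{\bA\bx}^2+\act{\bc,\bx}$ with $\bA\in\real^{d\times n}$. If $d\times d$
matrices can be factored, the fast loop of SLIDE can be replaced by a linear solve. The bound on
the number of cycles then also bounds the number of passes over $\bA$.

\begin{corollary}\label{C:Quad}
For such $f$, under Assumption \ref{A:Sets} and for $0<\eps\le\Gamma^2$, a feasible $\eps$-optimal
point can be found with $O((\Gamma^2/\eps)^{1/4}\log(2N\Gamma^2/\eps))$ cycles, products with $\bA$
and $\bA^T$, and solutions of $d\times d$ linear systems. These systems involve only
$O(\log(2\Gamma^2/\eps))$ different matrices.
\end{corollary}
\begin{proof}
Theorem \ref{T:Stage} allows any solver in step (ii). We use the accelerated proximal gradient
method for strongly convex problems \cite[Theorem 10.42]{Beck17}, in the norm
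$\norm{\cdot}_{\bM_j}$, after one ordinary proximal gradient step from $\bw^{j-1}$. Since $\Phi_j$
has condition number at most $2/\delta_j$, this method reduces the squared distance to $\hat\bw^j$
by a factor $q\ge2$ in $O(\delta_j^{-1/2}\log(q/\delta_j))$ iterations. By \eqref{seven}, the factor
$q=N^2/\delta_j^5$ suffices for \eqref{accuracy}. Each iteration uses one cycle and minimizes
$f^*(-\bw)+\norm{\bw-\bv}_{\bM_j}^2$ for some $\bv$. The minimizer is $-\bA^T\bq-\bc$, where
\[
(\bI+2\bA\bM_j\bA^T)\,\bq=-2\bA\bM_j(\bc+\bv).
\]
The matrix of this system is fixed during the stage. Summing over the stages proves the claim.
\end{proof}

As an example, take the dual of the binary support vector machine with regularization parameter
$\rho$ and label-signed data vectors $\ba_1,\ldots,\ba_N\in\real^d$ of norm at most one:
\[
\min_{\bx\in[0,1]^N}\Big\{\frac1{2\rho N^2}\Big\Vert\sum_{i=1}^Nx_i\ba_i\Big\Vert^2
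-\frac1N\sum_{i=1}^Nx_i\Big\}.
\]
After centering the intervals we have $r_i=R_i=1/2$, $D_i=1$ and $L_i=1/(\rho N^2)$, so
$\Gamma^2=9/\rho$. Corollary \ref{C:Quad} gives dual error $\eps$ after
$\tilde O((\rho\eps)^{-1/4})$ passes over the data in any order. The size of the training set enters
the number of passes only through a logarithm, whereas the estimate for cyclic coordinate descent
in \cite[Section 5.3]{BPS15} is proportional to it. The price is forming and factoring one
$d\times d$ matrix per stage.

\section{Discussion and Future Work}\label{Sec:Discussion}
\subsection{Comparison with Existing Results}
Consider blocks of equal size with bounded $R_i/r_i$. Let $D$ be the diameter of $X$, and let all
$L_i$ equal a global Lipschitz constant $L$ of $\nabla f$. After $k$ cycles, the bounds of
\cite{BPS15} for CBCG are of order $\sqrt N\,LD^2/k$ with the predefined stepsize and
$N^2LD^2/k$ with the adaptive one. The squared gauge approach of \cite{ALLW18} gives order
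$LD^2/k^2$. Theorem \ref{T:Main} gives $\tilde O(NLD^2/k^4)$.

This improvement concerns the number of oracle calls. BBCG evaluates more gradients per cycle than
CBCG, so it is aimed at problems where the oracles dominate the cost. It also evaluates $\nabla f$
at infeasible points and needs the constants in \eqref{constants}, while CBCG applies to arbitrary
compact convex blocks. We have not optimized the numerical constants or tested the method
computationally.

\subsection{Future Directions}
\begin{itemize}
\item \textbf{Random block selection.} The proof of Theorem \ref{T:Lower} uses determinism to hide
the links. We do not know whether sampling the blocks lowers the factor $N^{3/2}$.
\item \textbf{A global Lipschitz constant.} Our dependence on $N$ is sharp in terms of the block
constants $L_i$. The hard instance has global constant $N$, so it does not exclude a bound
$\tilde O(LD^2/k^4)$.
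\item \textbf{Thin blocks.} The constant $\Gamma_i$ contains the factor $D_i/r_i$. We have not shown
that this factor is necessary when it is large.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{L:Descent}}\label{Sec:App}
Integrating the bound of Assumption \ref{A:Function} along a segment in block $i$ gives
\[
f(\bx+\bU_i\bv)\le f(\bx)+\act{\nabla_if(\bx),\bv}+\frac{L_i}2\norm{\bv}^2
\qquad(\bv\in\real^{n_i}).
\]
For $\bh\neq\bo$ put $t_i=\sqrt{L_i}\norm{\bh_i}/|\bh|_L$. These numbers sum to one. Summing over the
indices with $t_i>0$ and using convexity, we get
\[
f(\bx+\bh)\le\sum_it_i\,f(\bx+\bU_i\bh_i/t_i)
\le f(\bx)+\act{\nabla f(\bx),\bh}+\sum_i\frac{L_i\norm{\bh_i}^2}{2t_i}.
\]
The last sum equals $\frac12|\bh|_L^2$.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{ALLW18} J.~Abernethy, K.~A. Lai, K.~Y. Levy and J.-K. Wang. Faster rates for
convex-concave games. In \emph{Conference on Learning Theory}, 2018.
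\bibitem{Bach15} F.~Bach. Duality between subgradient and conditional gradient methods.
\emph{SIAM J. Optim.}, 25, 2015.
\bibitem{Beck17} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BPS15} A.~Beck, E.~Pauwels and S.~Sabach. The cyclic block conditional gradient method
for convex optimization problems. \emph{SIAM J. Optim.}, 25, 2015. arXiv:1502.03716.
\bibitem{BRZ23} I.~Bomze, F.~Rinaldi and D.~Zeffiro. Projection free methods on product domains.
arXiv:2302.04839, 2023.
\bibitem{BHPW24} G.~Braun, J.~Halbey, S.~Pokutta and Z.~Woodstock. Flexible block-iterative
analysis for the Frank-Wolfe algorithm. arXiv:2409.06931, 2024.
\bibitem{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res.
Logist. Quart.}, 3, 1956.
\bibitem{GH15} D.~Garber and E.~Hazan. Faster rates for the Frank-Wolfe method over
strongly-convex sets. In \emph{International Conference on Machine Learning}, 2015.
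\bibitem{GL26} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods
optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem{HDZRSP26} J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato and S.~Pokutta. Lower
bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
\bibitem{IMCWP25} G.~Iommazzo, D.~Mart\'inez-Rubio, F.~Criado, E.~Wirth and S.~Pokutta. Linear
convergence of the Frank-Wolfe algorithm over product polytopes. arXiv:2505.11259, 2025.
\bibitem{J13} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In
\emph{International Conference on Machine Learning}, 2013.
\bibitem{KB24} D.~Kovalev and E.~Borodich. On linear convergence in smooth convex-concave
bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms.
arXiv:2411.14601, 2024.
\bibitem{LJJSP13} S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt and P.~Pletscher. Block-coordinate
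Frank-Wolfe optimization for structural SVMs. In \emph{International Conference on Machine
Learning}, 2013.
\bibitem{LO22} G.~Lan and Y.~Ouyang. Accelerated gradient sliding for structured convex
optimization. \emph{Comput. Optim. Appl.}, 82, 2022.
\bibitem{LZ16} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization.
\emph{SIAM J. Optim.}, 26, 2016.
\bibitem{LP66} E.~S. Levitin and B.~T. Polyak. Constrained minimization methods. \emph{USSR
Comput. Math. Math. Phys.}, 6, 1966.
\bibitem{NY83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.
\bibitem{T4} \emph{The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex
sets}. Preprint, arXiv:2612.16902, 2026.
\bibitem{Tseng08} P.~Tseng. On accelerated proximal gradient methods for convex-concave
optimization. Manuscript, 2008.
\bibitem{VY96} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time
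depends only on the constraint matrix. \emph{Math. Program.}, 74, 1996.
\bibitem{Vial82} J.-P. Vial. Strong convexity of sets and functions. \emph{J. Math. Econom.}, 9,
1982.
\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite
objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.
\end{thebibliography}
\end{document}
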